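# A REDUNDANT SEMIDEFINITE CONSTRAINT TURNS THE AFFINE SCALING SUBGRADIENT METHOD INTO AN ELLIPSOID METHOD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask whether the affine scaling subgradient method of Frenk, Sturm and Zhang can be made fast by reformulating the problem. To the minimization of a Lipschitz convex function of $x\in\Re^n$ we attach the redundant constraint $Y\succeq xx^T$, and we run the method in the semidefinite cone. Each step then becomes a subgradient step with space dilation. For $n\ge2$, a constant stepsize and a suitably varying barrier parameter reproduce the ellipsoid method exactly. Given a bound on the distance to a minimizer, the prescribed stepsizes $(k+2)^{-1/4}$ yield an $\epsilon$-optimal point in $O(n^2\log^2(1/\epsilon))$ iterations, for any fixed barrier parameter between $0$ and $\epsilon/(24n)$. For $n\ge 2$ and no barrier term we prove two sharpness results. With the best constant stepsize, this order of complexity is exact once $\epsilon$ is polynomially small in $n$. With stepsizes $c(k+k_0)^{-1/4}$ and $k_0$ large, the best recorded value tends to the optimum for every such objective if and only if $c^4<8$.

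**Key words:** Nondifferentiable convex programming, affine scaling, space dilation, ellipsoid method, semidefinite lifting.

**AMS subject classification:** 90C22, 90C25, 90C51, 90C60.

## 1 Introduction

Our starting point is the problem

$$\text{(P)}\qquad \text{minimize } f(y)\quad\text{subject to } Ay=b,\ y\ge0,$$

where $f$ is convex and Lipschitz continuous, and the feasible set is bounded and contains a positive point. Frenk, Sturm and Zhang [2] solve (P) by joining Dikin's affine scaling method [1] to Shor's subgradient method [13]. They add a logarithmic barrier term with parameter $\mu$ to $f$, and minimize a subgradient model of the sum over Dikin's ellipsoid of radius $t_k<1$. The radii are prescribed, tend to zero, and have a divergent sum. They prove convergence, without a rate.

Subgradient methods are slow on gully shaped functions. Shor's remedy was to dilate the space along each subgradient [13], which led to the ellipsoid method [12, 17]. Affine scaling also changes the metric at every step, but its metric is determined by the constraints and the current point, so it seems unable to learn the shape of $f$. This raises a question about the method of [2]. *Is there a reformulation, independent of $f$, on which the affine scaling step performs space dilation by itself?*

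We show that there is. An exact penalty reduces (P) to the unconstrained minimization of a Lipschitz convex function $f(x)$, $x\in\Re^n$ (see Section 3). We write this problem as

$$\text{(L)}\qquad \text{minimize } f(x)\quad\text{subject to } Z=\begin{bmatrix}1&x^T\\ x&Y\end{bmatrix}\succeq0 .$$

The lifting is familiar from Shor's relaxation of quadratic programs [14]. Here it is entirely redundant, since $Y$ neither enters the objective nor restricts $x$. Nevertheless, the slack $Y-xx^T$ records the past steps, and becomes the matrix of a space dilation method.

Earlier work gives little reason to expect fast convergence. Nesterov's barrier subgradient method [7], which uses a different step, needs about $\epsilon^{-2}$ iterations. In the semidefinite cone, Muramatsu [5] showed that Dikin's method can converge to a nonoptimal point even for a linear objective. Qian, Liao and Sun [9] restored optimality of the accumulation points by an Armijo-type rule. The polynomial variants discussed by Renegar and Sondjaja [10] treat linear objectives, and either use dual information or replace the ellipsoid by a cone. To our knowledge, no bound polynomial in $n$ and $\log(1/\epsilon)$ was known for Dikin's step with a nondifferentiable objective.

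Todd [15] and Ye [16] related Karmarkar's method to the ellipsoid method by constructing shrinking ellipsoids along its iterates. The relation found here is an identity between the iterations. The second-order term responsible for it also appears when Gaussian distributions are updated in moment coordinates [8].

Our upper bounds use the trace and determinant argument for space dilation, as in [13] and in Rodomanov and Nesterov [11], which is the closest analysis. The lower bounds use the resisting oracle idea of [6], with a new zigzag construction. We do not improve the general oracle complexity of convex minimization: the ellipsoid method saves one logarithm over our prescribed stepsizes, and cutting plane methods such as [4] save more.

Section 2 derives the iteration and identifies the ellipsoid method. Section 3 proves the polynomial bounds. For the method without barrier term, Section 4 finds the critical stepsize and Section 5 proves lower bounds on the complexity. Section 6 contains some closing remarks.

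## 2 The affine scaling subgradient method on the lifted problem

Let $Z\succ0$ be feasible for (L), and put $S:=Y-xx^T\succ0$. For $\mu\ge0$ the barrier function is $f(x)-\mu\log\det Z$. Take $g\in\partial f(x)$. If $g=0$ we stop at a minimizer. Otherwise, the direction finding problem of [2] takes the form

$$\text{(AS)}\qquad\begin{array}{ll}\text{minimize}& g^Th-\mu\operatorname{tr}(Z^{-1}\Delta Z)\\[2pt] \text{subject to}&\Delta Z=\begin{bmatrix}0&h^T\\ h&H\end{bmatrix},\quad \|Z^{-1/2}\Delta Z\,Z^{-1/2}\|_F\le1,\end{array}$$

with $H$ symmetric. The next iterate is $Z'=Z+t\Delta Z$. For diagonal matrices, this barrier and this norm are exactly those of [2]. Write

$$\gamma:=\sqrt{g^TSg},\qquad \nu:=\sqrt{\gamma^2/2+n\mu^2},\qquad a:=\frac{t\gamma}{2\nu},\qquad \beta:=\frac{t\mu}{\nu},$$

so that

$$2a^2+n\beta^2=t^2,\qquad \beta=2\mu a/\gamma. \tag{2.1}$$

**Lemma 2.1** *The affine scaling step is*

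$$x'=x-a\frac{Sg}{\gamma},\qquad S'=(1+\beta)S-a^2\frac{Sgg^TS}{\gamma^2}. \tag{2.2}$$

*If $0<t<1$, then $S'\succ0$ and*

$$(S')^{-1}\preceq S^{-1}+\frac{a^2}{1-a^2}\,\frac{gg^T}{\gamma^2}, \tag{2.3}$$

*with equality when $\mu=0$.*

PROOF.

Put $G=H-xh^T-hx^T$ and $Q=\begin{bmatrix}1&0\\ x&I\end{bmatrix}$. Then

$$Z=Q\begin{bmatrix}1&0\\0&S\end{bmatrix}Q^T,\qquad \Delta Z=Q\begin{bmatrix}0&h^T\\ h&G\end{bmatrix}Q^T .$$

Thus (AS) minimizes $g^Th-\mu\operatorname{tr}(S^{-1}G)$ subject to

$$2h^TS^{-1}h+\|S^{-1/2}GS^{-1/2}\|_F^2\le1 .$$

By the Cauchy–Schwarz inequality, the solution is $h=-Sg/(2\nu)$ and $G=\mu S/\nu$. Now

$$S'=Y+tH-(x+th)(x+th)^T=S+tG-t^2hh^T,$$

which is (2.2). Dropping the term $\beta S$ and applying the Sherman–Morrison formula gives (2.3). □

Without the barrier term we have $a=t/\sqrt2$ and

$$S'=S-(x'-x)(x'-x)^T .$$

The straight step loses slack against the curved boundary, and this loss is a dilation along $g$. The barrier term adds a uniform expansion. The ellipsoid method consists of the same two operations.

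**Theorem 2.1** *Let $n\ge2$ and $W:=\frac{2n^2}{n-1}S$. With*

$$t=\frac{(2n-1)\sqrt n}{n^2-1},\qquad \mu=\frac{\sqrt{g^TWg}}{4n^2},$$

*the affine scaling step on (L) is the central cut ellipsoid step*

$$x'=x-\frac1{n+1}\frac{Wg}{\sqrt{g^TWg}},\qquad W'=\frac{n^2}{n^2-1}\Big(W-\frac2{n+1}\frac{Wgg^TW}{g^TWg}\Big).$$

PROOF.

Put $\kappa=2n^2/(n-1)$. We find $\nu^2=\gamma^2(2n-1)^2/(8n(n-1))$. Hence $a=\sqrt\kappa/(n+1)$, $\beta=1/(n^2-1)$ and $a^2=2(1+\beta)/(n+1)$. Substitute these in (2.2). □

This stepsize is less than one for $n\ge4$, and $W'\succ0$ for all $n\ge2$. The number $\sqrt{g^TWg}$ is the usual bound on the current error in the ellipsoid method. So that method is affine scaling with a barrier parameter proportional to its own error bound.

From now on we follow the conventions of [2]: the parameter $\mu$ is fixed and the stepsizes $t_k\in(0,1)$ are prescribed. We also allow $\mu=0$. Put

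$$b_k:=\frac{t_k^2}{2-t_k^2},\qquad B_k:=\sum_{j<k}b_j,\qquad T_k:=\sum_{j<k}t_j^2 .$$

Then $B_k\le T_k$. Also $a_k^2/(1-a_k^2)\le b_k$, with equality when $\mu=0$.

**Remark 2.1** A polyhedral lifting does not have the same effect. Let $\mu=0$, $n=1$ and $f(x)=|x-u|$. On (L), the inequality $|x_k-u|\le\sqrt{S_k}$ is preserved by (2.2). If it holds initially, then $f(x_k)\le\sqrt{S_0}\,e^{-T_k/4}$ for all $k$.

Suppose instead that $x=c^Ty$, where $y\in\Re^N$ is feasible for (P), and that $u$ is an attainable value at distance $\delta>0$ from the values at the vertices. By Carathéodory's theorem, every feasible $y>0$ has a vertex $v$ with $v\le(N+1)y$. The direction $v-y$ has scaled norm at most $N^{3/2}$. If $0<f(x_k)\le\delta/2$, the step therefore changes $x$ by at least $t_k\delta/(2N^{3/2})$. Consequently

$$f(x_k)+f(x_{k+1})\ge t_k\delta/(2N^{3/2})$$

at every nonoptimal iterate.

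## 3 Polynomial convergence

Let $f$ be convex on $\Re^n$ with Lipschitz constant $L$, and let $x^*$ be a minimizer with $\|x_0-x^*\|\le R$. Define

$$\epsilon_k:=\min_{j<k}f(x_j)-f(x^*),\qquad w_k:=(x_k-x^*)^TS_k^{-1}(x_k-x^*).$$

In deriving upper bounds we may assume that $\epsilon_k>0$.

**Lemma 3.1** *Let $w_0\le\omega$ and $0<\eta\le1$, and suppose that*

$$t_j^2(\omega+B_j)\le2(2-\eta)^2\qquad\text{for all } j<k. \tag{3.1}$$

*Then*

$$\max_{j<k}\frac{a_j}{\gamma_j}\le\frac2{\epsilon_k},\qquad \sum_{j<k}\frac{a_j}{\gamma_j}\le\frac{\omega+T_k}{\eta\,\epsilon_k}.$$

PROOF.

Let $s_j=g_j^T(x_j-x^*)/\gamma_j$. Convexity and the Cauchy–Schwarz inequality give $\epsilon_k/\gamma_j\le s_j\le\sqrt{w_j}$. By (2.2) and (2.3),

$$w_{j+1}\le w_j-2a_js_j+a_j^2+\frac{a_j^2(s_j-a_j)^2}{1-a_j^2}=w_j+\frac{a_j^2-a_js_j(2-a_js_j)}{1-a_j^2}.$$

If $w_j\le\omega+B_j$, then (3.1) and $a_j^2\le t_j^2/2$ imply $a_js_j\le2-\eta$. Hence

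$$w_{j+1}\le w_j+b_j-\eta a_js_j .$$

By induction these inequalities hold for all $j<k$. Summing gives $\eta\sum_{j<k}a_js_j\le\omega+B_k$. Both claims now follow from $s_j\ge\epsilon_k/\gamma_j$. □

**Theorem 3.1** *Let $S_0=R^2I$ and $\mu\ge0$. If (3.1) holds with $\omega=1$, then*

$$\epsilon_k\le\max\Big\{\frac{24n\mu}{\eta},\ \frac{6LR}{\sqrt\eta}\exp\Big(-\frac{T_k}{16n}\Big)\Big\}. \tag{3.2}$$

*In particular, the stepsizes $t_j=(j+2)^{-1/4}$ give, for all $k\ge1$,*

$$\epsilon_k\le\max\big\{24n\mu,\ 6LR\,e^{-\sqrt k/(23n)}\big\}, \tag{3.3}$$

*and a constant stepsize $t\in(0,1)$ gives*

$$\epsilon_k\le\max\Big\{24n\mu,\ 6LR\exp\Big(-\frac{\min\{kt^2,t^{-2}\}}{16n}\Big)\Big\}. \tag{3.4}$$

PROOF.

Write $T=T_k$. If $T<1$, then (3.2) follows from $\epsilon_k\le LR$. Assume that $T\ge1$ and $\epsilon_k\ge24n\mu/\eta$. By (2.1), (2.2) and $\beta_j<1$,

$$\log\frac{\det S_{j+1}}{\det S_j}\le n\beta_j-a_j^2\le\frac32n\beta_j-\frac{t_j^2}2 .$$

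Lemma 3.1 and (2.1) give $\sum_{j<k}\beta_j\le4\mu T/(\eta\epsilon_k)\le T/(6n)$. Therefore

$$\log\det(R^2S_k^{-1})\ge T/4 .$$

On the other hand, by (2.3) and Lemma 3.1,

$$\operatorname{tr}(R^2S_k^{-1})\le n+2L^2R^2\sum_{j<k}\frac{a_j^2}{\gamma_j^2}\le n+\frac{8L^2R^2T}{\eta\epsilon_k^2}.$$

With $\zeta=T/(4n)$, the arithmetic-geometric mean inequality yields

$$e^\zeta-1\le32\zeta L^2R^2/(\eta\epsilon_k^2).$$

Since $e^\zeta-1\ge\zeta e^{\zeta/2}$, we obtain (3.2).

For $t_j=(j+2)^{-1/4}$ we have $\sqrt{j/2}\le T_j\le2\sqrt{j+1}-2$. So (3.1) holds with $\eta=1$, and (3.3) follows. For a constant stepsize, the inequality in (3.1) holds with $\eta=1$ whenever $j\le t^{-4}$. Applying (3.2) to the first $\min\{k,\lfloor t^{-4}\rfloor+1\}$ iterates gives (3.4). □

The stepsizes in (3.3) satisfy the requirements of [2], and do not depend on $n$, $L$ or the desired accuracy.

To apply the theorem to (P), let $y^0>0$ be feasible, and let the feasible set have dimension $n$ and diameter at most $R$. On the affine space $Ay=b$ put

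$$\pi(y):=\max\{0,\max_i(-y_i/y_i^0)\},\qquad \hat y:=\frac{y+\pi(y)y^0}{1+\pi(y)} .$$

The point $\hat y$ is feasible and $y-\hat y=\pi(y)(\hat y-y^0)$. Hence $f(\hat y)\le f(y)+LR\,\pi(y)$. The right-hand side thus has the same minimum value as (P), and its Lipschitz constant is at most $L'=L(1+R/\min_iy_i^0)$. We lift this function in orthonormal coordinates and start from $y^0$ with $\mu\le\epsilon/(24n)$. By (3.3), one of the first $O(n^2\log^2(2+L'R/\epsilon))$ points $\hat y_k$ is a feasible $\epsilon$-optimal solution of (P).

Without the barrier term there is no expansion, and the ambient dimension can be removed from the bound.

**Theorem 3.2** *Let $\mu=0$ and $k\ge2$. Use the constant stepsize $t=k^{-1/4}$ and $S_0=R^2t^2I$. If $g_0,\dots,g_{k-1}$ lie within distance $\sigma$ of a subspace $V$ of dimension $m\ge1$, then*

$$\epsilon_k\le\frac{17R}{\sqrt k}\max\big\{\sigma,\ Le^{-\sqrt k/(32m)}\big\}.$$

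PROOF.

Put $M_j=R^2t^2S_j^{-1}$. Then $M_0=I$ and

$$M_{j+1}=M_j+b_0\,g_jg_j^T/(g_j^TM_j^{-1}g_j).$$

Lemma 3.1 applies with $\omega=\sqrt k$ and $\eta=1$. So the set $\mathcal J$ of indices $j<k$ with $a_j/\gamma_j\le4/(\epsilon_k\sqrt k)$ has at least $k/2$ elements. For these indices,

$$g_j^TM_j^{-1}g_j\ge\rho^2,\qquad \rho:=\epsilon_k\sqrt k/(4\sqrt2R).$$

Define $\tilde M_j$ by the same recursion from $\tilde M_0=I$, skipping the indices outside $\mathcal J$. By induction $\tilde M_j\preceq M_j$, so its denominators are also at least $\rho^2$. Let $B=b_0|\mathcal J|\ge\sqrt k/4$. The determinant of $\tilde M_k$ is at most the product of the determinants of its diagonal blocks on $V$ and $V^\perp$. Bounding these through their traces gives

$$\frac23B\le|\mathcal J|\log(1+b_0)=\log\det\tilde M_k\le m\log\Big(1+\frac{BL^2}{m\rho^2}\Big)+\frac{B\sigma^2}{\rho^2}.$$

If $\rho\ge3\sigma$, then $\zeta=B/(2m)$ satisfies $e^\zeta-1\le2\zeta L^2/\rho^2$, and so $\rho\le\sqrt2Le^{-\zeta/4}$. Thus $\rho\le\max\{3\sigma,\sqrt2Le^{-\sqrt k/(32m)}\}$, which proves the theorem. □

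The method is not told $V$, $m$ or $\sigma$. The iteration bounds for the subgradient method, the ellipsoid method and their combination in [11] grow polynomially with either $L$ or $n$. This one is polylogarithmic in $L$ and independent of $n$. For another way of adapting to a hidden dimension, with accuracy certificates, see Gladin [3].

## 4 The critical stepsize

In this section and the next we take $\mu=0$, $R=1$ and $S_0=I$, so that $a_k=t_k/\sqrt2$. The iteration commutes with translations, and is unchanged when $f$ is multiplied by a positive constant.

The examples have two phases. In the first, the iterates zigzag in a narrowing wedge and are pushed away from its apex. In the second they head back, but lose their slack before reaching the minimizer.

**Lemma 4.1** *Let $a_0\ge\dots\ge a_{J-1}$ and $p_0>0$. There are points $z_0=(p_0,0)$, $z_1=(p_0,a_0)$, $z_2,\dots,z_J$ in $\Re^2$, matrices $S_j$ and linear forms $\ell_0,\dots,\ell_{J-1}$ with the following properties.*

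*(a) Step (2.2) with $g=\nabla\ell_j$ takes $(z_j,S_j)$ to $(z_{j+1},S_{j+1})$.*

*(b) $\ell_j(z_j)=0$, and $\ell_j(z_i)<0$ for $j<i\le J$.*

*(c) $\omega_j:=z_j^TS_j^{-1}z_j=p_0^2+B_j$.*

*(d) $z_{j+2}=\lambda_jz_{j+1}+\lambda_j'z_j$, where $\lambda_j\ge a_j^2/2$, $\lambda_j'>0$ and*

$$1+a_{j+1}^2/\omega_{j+1}\le\lambda_j+\lambda_j'\le\omega_{j+1}/\omega_j .$$

PROOF.

We construct vectors $v_j$ that have unit length and are orthogonal to $z_j$ in the inner product given by $S_j^{-1}$. Start with $v_0=(0,1)$. Given $v_j$, put $\ell_j(z)=-v_j^TS_j^{-1}z$ and take the step in (a). Then $z_{j+1}=z_j+a_jv_j$.

By (2.3), the vectors $z_j$ and $a_jv_j$ remain orthogonal for $S_{j+1}^{-1}$, with squared lengths $\omega_j$ and $b_j$. This proves (c), and shows that we may take

$$v_{j+1}=\frac{\omega_{j+1}z_j-\omega_jz_{j+1}}{\sqrt{b_j\omega_j\omega_{j+1}}}.$$

The recursion in (d) follows, with $\lambda_j'>0$ and

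$$\lambda_j=1-\frac{a_{j+1}}{\sqrt{b_j}}\sqrt{\frac{\omega_j}{\omega_{j+1}}}\ge1-\sqrt{1-a_j^2},\qquad \lambda_j+\lambda_j'=1+\frac{a_{j+1}\sqrt{b_j}}{\sqrt{\omega_j\omega_{j+1}}}.$$

Since $a_{j+1}\le a_j\le\sqrt{b_j}$, the bounds in (d) hold. Finally, $\ell_j(z_j)=0$ and $\ell_j(z_{j+1})=-a_j$, so (b) follows from the positivity of the coefficients in (d). □

For the second phase define

$$r_{K,k}:=\sum_{i=K}^{k-1}a_i\prod_{l=K}^{i-1}\sqrt{1-a_l^2}.$$

**Lemma 4.2** *For $u\ne x_K$ put*

$$d^2:=(x_K-u)^TS_K^{-1}(x_K-u),\qquad \ell(x):=(x_K-u)^TS_K^{-1}(x-u)/d^2 .$$

*If $g_K,\dots,g_{k-1}$ are positive multiples of $\nabla\ell$, then*

$$x_k=x_K-\frac{r_{K,k}}d(x_K-u),\qquad \ell(x_k)=1-\frac{r_{K,k}}d .$$

PROOF.

Initially $Sg/\gamma=(x_K-u)/d$. For fixed $g$, a step multiplies $Sg$ by $1-a^2$ and $\gamma$ by $\sqrt{1-a^2}$. Summing the steps gives the result. □

**Theorem 4.1** *Let $n\ge2$, $\mu=0$, $S_0=I$ and $t_k=c(k+k_0)^{-1/4}$, where $c>0$, $k_0\ge1$ and $t_0<1$. Consider Lipschitz convex functions with a minimizer within distance $1$ of $x_0$.*

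*(i) If $c^4<8$ and $k_0$ is sufficiently large in terms of $c$, then $\epsilon_k=O(Le^{-c'\sqrt k/n})$ for every such function. The constant $c'>0$ and the implied constant depend only on $c$ and $k_0$.*

*(ii) If $c^4\ge8$, then for every $k_0$ there is such a function, piecewise linear, on which the iterates converge to a nonoptimal point and $\inf_k\epsilon_k>0$.*

PROOF.

(i) We have $T_k\le2c^2\sqrt{k+k_0}$ and $B_k\le T_k/(2-t_0^2)$. Hence

$$t_k^2(1+B_k)\le t_0^2+2c^4/(2-t_0^2).$$

The right-hand side is less than $8$ for large $k_0$, so (3.1) holds for all $k$ with a fixed $\eta>0$. Apply (3.2), using $T_k\ge c^2k/\sqrt{k+k_0}$.

(ii) It suffices to treat $n=2$. Since $a_k^4\ge2/(k+k_0)$, we have $a_k/a_{k+1}\le1+a_k^4/8$. Together with $\sqrt{1-a^2}\le1-a^2/2-a^4/8$, this gives

$$a_k+\sqrt{1-a_k^2}\,\frac2{a_{k+1}}\le\frac2{a_k}.$$

By backward induction, $r_{J,k}\le2/a_J$ for all $k\ge J$. Thus

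$$r_{J,\infty}^2\le8\sqrt{J+k_0}/c^2\le c^2\sqrt{J+k_0}.$$

Apply Lemma 4.1 with $p_0=1/2$. As $b_j\ge a_j^2+a_j^4$,

$$\omega_J\ge c^2\big(\sqrt{J+k_0}-\sqrt{k_0}\big)+\sum_{j<J}a_j^4 .$$

The last sum diverges, so we can fix $J$ with $r_{J,\infty}<\sqrt{\omega_J}$. Let $u$ be a positive multiple of $z_J$, and take $d$ and $\ell$ from Lemma 4.2 with $K=J$. If the multiple is small enough, then $\|u-z_0\|\le1$ and $r_{J,\infty}<d$.

By Lemma 4.1(b), there is $\Lambda>0$ such that each $1+\Lambda\ell_j$ is negative at $z_{j+1},\dots,z_J$ and at $u$. Put

$$f:=\max\Big\{0,\ \delta^J\ell,\ \max_{j<J}\delta^j(1+\Lambda\ell_j)\Big\}.$$

Its minimum is $f(u)=0$. For small $\delta>0$, the piece $\delta^j(1+\Lambda\ell_j)$ is the only active one at $z_j$, for each $j<J$. So the method visits $z_0,\dots,z_J$. On the segment $(u,z_J]$ only $\delta^J\ell$ is active. By Lemma 4.2 the later iterates stay on this segment, and their values decrease to $\delta^J(1-r_{J,\infty}/d)>0$. □

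## 5 The exact order of complexity

For given stepsizes, let $E_n(k)$ be the supremum of $\epsilon_k$ over all runs on convex functions on $\Re^n$ that have Lipschitz constant $1$ and a minimizer within distance $1$ of $x_0$.

The function just constructed loses a factor $\delta$ at every step, which is too much for a sharp bound on $E_n(k)$. We now fit a better function to the same zigzag. Let $J\ge4$ be even and $a_0\ge\dots\ge a_{J-1}$. Put

$$\tau:=\sum_{j<J}a_j^2,\qquad p_0:=2\sqrt\tau,\qquad \Theta:=a_{J-1}e^{-\tau},$$

and take $z_j$, $S_j$ and $\ell_j$ from Lemma 4.1. Then $4\tau\le\omega_j\le6\tau$ and $e^{-2\tau}\le\det S_j\le1$.

Below, $C$ denotes an absolute constant whose value may change. Since $\Theta\le1/\sqrt2$, every positive absolute constant lies between $\Theta^C$ and $\Theta^{-C}$. The same holds for $\tau$, $p_0$, $a_j$, $\omega_j$ and the eigenvalues of $S_j$.

**Lemma 5.1** *There are a point $u=\vartheta z_J$, with $0<\vartheta\le1$ and $\|u-z_0\|\le a_0$, and affine functions $\varphi_j=F_j+c_j\ell_j$ with $c_j>0$, $0\le j<J$, such that:*

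*(a) $\varphi_j(z_i)<F_i$ for $i<J$, $i\ne j$, and $\varphi_j<0$ on $[u,z_J]$;*

*(b) $F_0>F_2>\dots>F_{J-2}$, and $F_j>F_0$ for odd $j$;*

*(c) $F_j\ge\Theta^C$ and $\|\nabla\varphi_j\|\le\Theta^{-C}$;*

*(d) if $\tau\ge4a_0^2$, then $\vartheta\le24/25$.*

PROOF.

Write $z_j=p_j(1,\xi_j)$. By Lemma 4.1(d),

$$p_0\le p_j\le p_0\,\omega_J/\omega_0\le\tfrac32p_0, \tag{5.1}$$

and

$$0=\xi_0<\xi_2<\dots<\xi_J<\xi_{J-1}<\dots<\xi_1=a_0/p_0\le\tfrac12 .$$

Take $u=p_0(1,\xi_J)$. Then $\vartheta=p_0/p_J$ and $\|u-z_0\|\le a_0$.

Put $e_j=|\xi_j-\xi_J|$. We have

$$|\det(z_j,z_{j+1})|=a_j\sqrt{\omega_j\det S_j},\qquad \det(z_j,z_{j+2})=\lambda_j\det(z_j,z_{j+1}).$$

Hence $e_{J-1}$ and $e_{J-2}$ are at least $\Theta^C$, and so is every $e_j$ with $j<J$. Define

$$\psi_j(p,q):=e_j^2+(-1)^j\frac{2e_j}{p_j}(\xi_jp-q).$$

Its linear part vanishes at $z_j$ and is negative at $z_{j+1}$, so it is a positive multiple of $\ell_j$.

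On $[u,z_J]$, and at every $z_i$ with $i-j$ odd, (5.1) gives

$$\psi_j\le e_j^2(1-2p_0/p_j)<0. \tag{5.2}$$

Now let $j<i<J$ have equal parity, and put $r=e_i/e_j<1$ and $\rho=p_i/p_j$. By Lemma 4.1(d), $z_i=\alpha z_j+\alpha'z_{j+1}$ with $\alpha,\alpha'>0$ and $\alpha+\alpha'\ge1$. With $\kappa=\alpha'p_{j+1}/p_i$ we have $\xi_i=(1-\kappa)\xi_j+\kappa\xi_{j+1}$. Therefore $e_j-e_i=\kappa(e_j+e_{j+1})$, and $\kappa<1-r$. Moreover, by (5.1),

$$1\le\alpha+\alpha'=\rho\big(1-\kappa+\kappa p_j/p_{j+1}\big)\le\rho(1+\kappa/2).$$

It follows that $\rho\ge1-\kappa/2>(1+r)/2\ge2r/(1+r)$. Consequently

$$\psi_j(z_i)=e_j^2\big(1-2\rho(1-r)\big)<e_i^2,\qquad \psi_i(z_j)=e_j^2\big(r^2+2r(1-r)/\rho\big)<e_j^2. \tag{5.3}$$

Set $\varphi_j=\psi_j$ for odd $j$, and $\varphi_j=e_{J-1}^2\psi_j$ for even $j$. Then (5.2) and (5.3) give (a). The ordering of the $e_j$ and the bounds $\Theta^C\le e_j\le1/2$ give (b) and (c).

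Finally, Lemma 4.1(d) shows that for even $j\le J-4$,

$$\min\{p_{j+2},p_{j+3}\}\ge\big(1+a_{j+2}^2/(6\tau)\big)\min\{p_j,p_{j+1}\}.$$

If $\tau\ge4a_0^2$, then $a_2^2+a_4^2+\dots+a_{J-2}^2\ge(\tau-2a_0^2)/2\ge\tau/4$. Hence $p_J\ge\min\{p_{J-2},p_{J-1}\}\ge\frac{25}{24}p_0$, which is (d). □

The dependence on the dimension comes from sharing the steps among several planes.

**Lemma 5.2** *Let $2\le2m\le n$ and $ma_0^2\le1$. Suppose that the stepsizes are constant, or that they are nonincreasing and $m=1$. Put $K=mJ$. Then $E_n(k)\ge\Theta^C$ in each of the following cases:*

*(a) $k\le K$;*

*(b) $k>K$, $\tau\ge4a_0^2$ and $r_{K,k}\le\sqrt{m\tau}/25$.*

PROOF.

We may ignore surplus coordinates and write $x=(x^1,\dots,x^m)$ with $x^i\in\Re^2$. Start every block at $z_0$, and let

$$\Phi(x):=\max\big\{0,\ \max_{i,j}\theta_i\varphi_j(x^i)\big\},\qquad 1=\theta_1>\dots>\theta_m\ge\tfrac12 .$$

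Choose the weights so close to $1$ that they preserve the strict inequalities in Lemma 5.1(b). The minimum value $0$ is attained at $\bar u=(u,\dots,u)$, which is within distance $\sqrt m\,a_0\le1$ of the starting point.

A subgradient supported in one block changes only that block of $x$ and of the block diagonal matrix $S$. Suppose that $j$ is even, blocks $1,\dots,i-1$ are at $z_{j+2}$, and the others are at $z_j$. By Lemma 5.1(a) and (b), the only active piece is $\theta_i\varphi_j(x^i)$, so block $i$ moves to $z_{j+1}$. There the only active piece is $\theta_i\varphi_{j+1}(x^i)$, and the block moves on to $z_{j+2}$.

Thus all blocks reach $z_J$ after $K$ steps, and all earlier values are at least $\Theta^C$. Dividing $\Phi$ by its Lipschitz constant, which is at most $\Theta^{-C}$, proves (a).

For (b), take $d$ and $\ell$ from Lemma 4.2 with the point $\bar u$. By Lemma 5.1(d),

$$d=(1-\vartheta)\sqrt{m\omega_J}\ge2\sqrt{m\tau}/25\ge2r_{K,k}.$$

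We have $\|\nabla\ell\|\le\|S_K^{-1}\|^{1/2}/d\le\Theta^{-C}$. Since $m\le a_0^{-2}$, we also have $\|x_i-\bar u\|\le\Theta^{-C}$ for $i\le K$. So there is $\delta\in[\Theta^C,1]$ with $\delta\ell(x_i)<\Phi(x_i)$ for all $i<K$.

The function $f=\max\{\Phi,\delta\ell\}$ produces the same first $K$ steps, and its minimum is $f(\bar u)=0$. On $(\bar u,x_K]$ only $\delta\ell$ is active. By Lemma 4.2, $f(x_i)\ge\delta/2$ for $K\le i\le k$. Dividing by the Lipschitz constant proves (b). □

**Theorem 5.1** *There is an absolute constant $C$ such that the following bounds hold for $\mu=0$, $S_0=I$, $n\ge2$ and all $k\ge1$.*

*(i) For every constant stepsize $t\in(0,1)$,*

$$\Big(\frac t2\Big)^C\exp\Big(-\frac{C\min\{kt^2,t^{-2}\}}n\Big)\le E_n(k)\le6\exp\Big(-\frac{\min\{kt^2,t^{-2}\}}{16n}\Big).$$

*(ii) For every nonincreasing sequence of stepsizes in $(0,1)$,*

$$E_n(k)\ge(t_k/2)^Ce^{-C\sqrt k}.$$

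PROOF.

From $a^2\le2(1-\sqrt{1-a^2})$ we obtain, by telescoping,

$$\sum_{i\ge K}a_i^2\prod_{l=K}^{i-1}\sqrt{1-a_l^2}\le2. \tag{5.4}$$

(i) The upper bound is (3.4). For the lower bound put

$$a=t/\sqrt2,\qquad m=\min\{\lfloor n/2\rfloor,\lfloor a^{-2}\rfloor\},\qquad k'=\min\{k,2500a^{-4}\}.$$

Let $J$ be the least even integer with $J\ge\max\{4,k'/m\}$. Since $1/m\le3/n+2a^2$,

$$\tau=Ja^2\le3k'a^2/n+5002 .$$

If $k\le mJ$, use Lemma 5.2(a). Otherwise $k'=2500a^{-4}$, and (5.4) gives $r_{K,k}\le2/a\le\sqrt{m\tau}/25$, so Lemma 5.2(b) applies. In both cases $E_n(k)\ge(ae^{-\tau})^C$, which gives the claim.

(ii) We may replace all stepsizes after $t_k$ by $t_k$. Take $m=1$, and put $U=100\sqrt k$ and $\tau_i=\sum_{j<i}a_j^2$. If $\tau_k\le3U$, use Lemma 5.2(a) with the least even $J\ge\max\{4,k\}$, for which $\tau\le3U+2$.

Otherwise let $J$ be the least even integer with $\tau_J\ge U$, so that $U\le\tau<U+1$ and $4\le J<k$. If $\tau_i\le2U$, then monotonicity gives $ka_i^2\ge\tau_k-\tau_i\ge U$. By (5.4), these indices contribute at most $2\sqrt{k/U}$ to $r_{J,k}$. Every other index contributes at most $e^{-(U-1)/2}$. Thus

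$$r_{J,k}\le\tfrac15k^{1/4}+ke^{-(U-1)/2}\le\tfrac25k^{1/4}\le\sqrt\tau/25,$$

and Lemma 5.2(b) applies. □

For fixed $n\ge2$, part (ii) shows that the order $\sqrt k$ in the exponent of (3.3) is the best possible for $\mu=0$, among nonincreasing stepsizes that decay at most polynomially. Part (i) determines the dependence on $n$ as well.

**Theorem 5.2** *There is an absolute constant $C_0$ with the following property. Let $\mu=0$, $S_0=I$, $n\ge2$ and $0<\epsilon\le n^{-C_0}$. The least $k$ for which some constant stepsize in $(0,1)$ achieves $E_n(k)\le\epsilon$ lies between two positive absolute multiples of $n^2\log^2(1/\epsilon)$.*

PROOF.

For the upper bound take $t^{-2}=16n\log(6/\epsilon)$ and $k=\lceil t^{-4}\rceil$.

For the lower bound, let $C\ge1$ be the constant of Theorem 5.1, and put $C_0=8C$. Each step has Euclidean length at most $t$. So $E_n(k)\le\epsilon$ forces $kt\ge1/2$, as the function $\|x-u\|$ with $\|x_0-u\|=1$ shows. Since $\min\{kt^2,t^{-2}\}\le\sqrt k$, Theorem 5.1(i) yields

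$$\log(1/\epsilon)\le C\log(4k)+C\sqrt k/n\le4C\log n+3C\sqrt k/n .$$

As $4C\log n\le\frac12\log(1/\epsilon)$, we conclude that $\sqrt k\ge n\log(1/\epsilon)/(6C)$. □

## 6 Concluding remarks

On the lifted problem, Dikin's scaling carries out Shor's space dilation. The loss of slack that produces the dilation can also stop the iterates at a nonoptimal point, a failure of the kind found in [5]. For the rules in Theorem 4.1, the transition between these two effects occurs at $t_k\sim(8/k)^{1/4}$. Comparing Theorems 2.1 and 5.2 also shows what the barrier term is worth. At high accuracy, the varying parameter of the ellipsoid method saves a factor $\log(1/\epsilon)$ over the best constant stepsize without a barrier.

The results have two limitations. First, the matrices $Z_k$ stay interior, but the constraints of (P) are handled by a penalty, so the iterates $y_k$ may be infeasible before the correction $y\mapsto\hat y$. Second, the lower bounds assume $\mu=0$ and nonincreasing stepsizes, and their sharp dependence on $n$ is proved only for constant stepsizes. We do not know whether a prescribed nonmonotone sequence of stepsizes can remove the second logarithm.
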